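\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\id}{id}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LogVCG}{\textsc{Log-VCG}}
\newcommand{\Hike}{\textsc{Hike-\&-Average}}
\newcommand{\Scale}{\textsc{Solve-\&-Scale}}
\newcommand{\Rank}{\textsc{Round-\&-Rank}}

\title{Complements in Budget-Feasible Mechanism Design:\\ Divisible Agents and Arbitrary Monotone Concave Valuations}
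\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study budget-feasible procurement from $n$ divisible agents, each of whom the auctioneer can afford entirely. Constant approximations are known in this model when the valuation is separable concave. We allow any monotone concave valuation $v$, so the services may be complements. The best ratio $\rho(v)$ of a truthful budget-feasible mechanism can then be as large as $n$, and we investigate what determines it.

For linear costs, we show that $\rho(v)=n^{o(1)}$ if and only if the optimum drops by a factor of only $n^{o(1)}$, in geometric mean, when a random $n^{-o(1)}$ fraction of the agents raise their costs to the maximum. One parameter-free mechanism attains a subpolynomial ratio whenever any mechanism does. Given $n^{\varepsilon}$ times the budget, a variant attains a constant ratio whenever $\rho(v)$ is constant.

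We then obtain tight bounds in terms of the elasticity of substitution $\sigma$. On a class that contains all nested CES functions with elasticities at least $\sigma$, the optimal ratio for fixed $\sigma$ is $\Theta(1)$ if $\sigma>1$, $\Theta(\log n)$ if $\sigma=1$, and $\Theta(n^{1-\sigma})$ if $\sigma<1$. The upper bounds are deterministic and allow private convex cost curves and polymatroid constraints. The lower bounds hold for randomized mechanisms and linear costs. Finally, for linear costs, we give a mechanism that never consults the valuation and has ratio $O(\log^2 n)\cdot\rho(v)$ for every symmetric $v$.
\end{abstract}

\section{Introduction}

An auctioneer with a fixed budget wants to buy services from agents whose costs are private. The auctioneer looks for a truthful mechanism that never pays more than the budget, and compares the value it obtains with the best value affordable at the true costs. Singer \cite{singer} posed this problem for indivisible agents. He also observed that it is hopeless when the auctioneer needs an entire team, since each member can then hold out for the whole budget. The subsequent literature has therefore concentrated on complement-free valuations.

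With partial allocations this obstacle is no longer absolute. Suppose that services are divisible and that the auctioneer can afford any single agent entirely, as in the work of Klumper and Sch\"afer \cite{klumper} and Amanatidis et al.\ \cite{source}. The latter obtain a constant approximation for every \emph{separable} concave valuation. But for any monotone concave valuation, buying a $1/n$ fraction of each service is already an $n$-approximation. Hence every such valuation $v$ has a finite optimal ratio $\rho(v)$, and we can ask what it is.\smallskip

\noindent\textbf{Complementary Services:} The standard economic models of divisible inputs are concave but not separable. They include the Cobb--Douglas function $\prod_i x_i^{1/n}$, the Leontief function $\min_i x_i$, and the family of functions with constant elasticity of substitution (CES) \cite{ces}. Other examples are the maximum flow through purchased capacities, the determinant criterion in experimental design, and the Nash welfare of several groups that benefit from the purchase. None of these is subadditive in general.\smallskip

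\noindent\textbf{The Source of the Difficulty:} A truthful mechanism pays a cheap agent for everything it would still have bought from her at a higher bid. If services are complements, an expensive agent cannot simply be dropped, so this premium may be owed to many agents at once. Our results measure this effect in three ways.

\subsection{Our Contributions}

All valuations below are monotone and concave, and every agent is affordable entirely. Costs are linear unless we say otherwise. Our three mechanisms are deterministic and truthful, while our lower bounds for divisible agents also apply to randomized mechanisms.

\begin{itemize}[leftmargin=*,itemsep=3pt,topsep=3pt]
\item For \emph{arbitrary} valuations, we characterize when a subpolynomial ratio is possible (Section~\ref{sec:general}, Theorem~\ref{thm:general}). We define an index $\kappa(v)$ that makes no reference to incentives: it records how well the optimum withstands random price hikes. We prove that
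\[
\rho(v)\le 2\kappa(v)\,(2+\ln\kappa(v))\qquad\text{and}\qquad \kappa(v)\le 12\rho(v)\,e^{2\sqrt{\ln n\,\ln(3\rho(v))}}.
\]
A parameter-free version of our mechanism \Hike\ has ratio $O(\kappa(v)\log n)$. For every integer $m\ge1$, another version has ratio $8(3\rho(v))^m$ while spending $O(n^{1/m}\log n)$ times the budget.

\item We determine how the optimal ratio depends on the elasticity of substitution (Section~\ref{sec:elasticity}, Theorems~\ref{thm:upper} and~\ref{thm:lower}). On the class of \emph{$\sigma$-substitutable} valuations, \Scale\ has ratio $4\big(1+\int_1^n t^{-\sigma}dt\big)$, and for each fixed $\sigma$ this is optimal up to a constant factor:
\begin{center}
\begin{tabular}{lll}
\hline
Elasticity & Examples in the class & Optimal ratio for the class\\
\hline
$\sigma>1$ & separable concave; CES substitutes & $\Theta(\min\{\frac{\sigma}{\sigma-1},\log n\})$\\
$\sigma=1$ & Cobb--Douglas; determinants & $\Theta(\log n)$\\
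$\sigma<1$ & CES complements & $\Theta(n^{1-\sigma})$\\
\hline
\end{tabular}
\end{center}
Thus constant ratios extend beyond subadditive valuations, and along the CES family they end exactly at Cobb--Douglas. The mechanism allows each agent's whole convex cost curve to be private. It also handles polymatroid constraints, which is the divisible version of a direction proposed in \cite{source}. For a CES aggregate of $d$ separable concave objectives, $n$ can be replaced by $d$ at the loss of a factor $3$.

\item For \emph{every symmetric} valuation, we determine $\rho(v)$ up to polylogarithmic factors (Section~\ref{sec:symmetric}, Theorem~\ref{thm:symmetric}). The mechanism \Rank\ looks only at the bids, yet its ratio is $O(\log^2 n)\cdot\rho(v)$ for all symmetric $v$ simultaneously.
\end{itemize}

The first result does not determine $\rho(v)$ up to a polynomial. We show that this limitation belongs to the index $\kappa$ and not to the analysis (Proposition~\ref{prop:examples}).

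\subsection{Further Related Work}

For indivisible agents, Singer's guarantees were improved by Chen et al.\ \cite{chen}, then by Gravin et al.\ \cite{gravin} for additive valuations, and recently by Han and Lu \cite{hanlu} for submodular ones. Bei et al.\ \cite{bei} used random sampling for XOS valuations, and related the prior-free and Bayesian problems for subadditive valuations. Neogi et al.\ \cite{neogi} study agents with multidimensional costs, against a benchmark that discounts monopolists.

Anari et al.\ \cite{anari} initiated the study of divisible agents, in large markets. Their work and that of Chan and Chen \cite{chan} show that with partial allocations a constant ratio requires some restriction on the costs. Under the restriction that we use, Klumper and Sch\"afer \cite{klumper} treated linear valuations and valuations that are concave within agent types. Amanatidis et al.\ \cite{source} obtained ratio $2$ for linear valuations and $4+2\sqrt3$ for separable concave ones. We are not aware of earlier guarantees for complements in this model.

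Several of our tools come from elsewhere. Our building block is the VCG mechanism applied to the logarithm of the valuation, and we claim no novelty for it. Logarithmic VCG payments underlie the mechanism of Cole et al.\ \cite{cole}, and logarithmic potentials appear in recent work on budget feasibility; see \cite{hanlu} and the line of work on compensation design beginning with \cite{compensation}. Averaging marginal contributions over a sampling rate so that they telescope is an idea from the theory of the Shapley value \cite{owen,hart}. Our lower bounds use Myerson's virtual costs \cite{myerson}, as in \cite{anari,balkanski}, and the overpayment of complementary sellers is familiar from path auctions \cite{frugal}. Finally, \Rank\ combines geometric price scales, as in \cite{posted}, with a quota in the spirit of proportional shares \cite{singer} and envy-free benchmarks \cite{envy}.

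\section{Model and Preliminaries}

\subsection{Divisible Agent Model}

There is a set $N=\{1,\dots,n\}$ of agents, with $n\ge2$, and the budget is normalized to $1$. Agent $i$ has a private cost $c_i$ and incurs $c_ix_i$ when she supplies a fraction $x_i\in[0,1]$ of her service. A mechanism maps a profile of bids to an allocation $\vec x\in[0,1]^n$ and payments $\vec p$. It is \emph{truthful} if bidding $c_i$ always maximizes the utility $p_i-c_ix_i$. It is \emph{individually rational} if this utility is non-negative under a truthful bid, and \emph{budget-feasible} if $\sum_ip_i\le1$ on every profile.\smallskip

\noindent\textbf{Cost Restrictions:} As in \cite{klumper,source}, every agent is affordable, so costs and bids lie in $[0,1]$.\smallskip

\noindent\textbf{Valuation Functions:} A \emph{valuation} is a continuous, concave, non-decreasing function $v:[0,1]^n\to\mathbb R_{\ge0}$ with $v(\vec 1)>0$. It is public.\smallskip

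\noindent\textbf{Benchmark:} Let $\OPT(\vec c)=\max\{v(\vec x)\mid \vec x\in[0,1]^n,\ \vec c\cdot\vec x\le1\}$. A mechanism has \emph{ratio} $\alpha$ if $\alpha\, v(\vec x(\vec c))\ge\OPT(\vec c)$ for all $\vec c$. We write $\rho(v)$ for the infimum of the ratios of truthful, individually rational, budget-feasible mechanisms for $v$, with no bound on their running time. Such mechanisms satisfy $\vec c\cdot\vec x\le 1$, so $\rho(v)\ge1$.

Concavity and non-negativity of $v$ give the following.

\begin{fact}\label{fact:scale}
For $\lambda\in[0,1]$ we have $v(\lambda\vec x)\ge\lambda v(\vec x)$. Consequently, $v(\vec x)\le\max\{1,\vec c\cdot\vec x\}\OPT(\vec c)$ and $v(\vec 1)/n\le\OPT(\vec c)\le v(\vec 1)$.
\end{fact}

\begin{theorem}[\cite{myerson,archer}]\label{thm:myerson}
An allocation rule has truthful and individually rational payments if and only if each $x_i$ is non-increasing in $c_i$. The pointwise smallest such payments are
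\begin{equation}\label{eq:payment}
p_i(\vec c)=c_ix_i(\vec c)+\int_{c_i}^1x_i(z,\vec c_{-i})\,dz .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:random}
Randomization cannot improve on $\rho(v)$. Take a mechanism that has the three properties in expectation, and replace its allocation and payments by their expectations. Utilities do not change, and the value does not decrease because $v$ is concave.
\end{remark}

\subsection{Two Consequences of Truthfulness}

The first consequence is the standard bound by virtual costs.

\begin{lemma}\label{lem:virtual}
Let the costs be independent and finitely supported. If $c_i$ takes the values $z_1<z_2<\cdots$ with probabilities $f_1,f_2,\dots$, define $\varphi_i(z_1)=z_1$ and
\[
\varphi_i(z_l)=z_l+(z_l-z_{l-1})\,\frac{f_1+\dots+f_{l-1}}{f_l}\qquad\text{for } l\ge2 .
\]
Then every truthful, individually rational, budget-feasible mechanism has $\E\big[\sum_i\varphi_i(c_i)x_i(\vec c)\big]\le1$.
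\end{lemma}
\begin{proof}
Fix $\vec c_{-i}$. Theorem~\ref{thm:myerson} gives $p_i(z_j)\ge z_jx_i(z_j)+\sum_{l>j}(z_l-z_{l-1})x_i(z_l)$. Multiplying by $f_j$ and summing over $j$, we get $\E[p_i]\ge\E[\varphi_i(c_i)x_i]$. Now average over $\vec c_{-i}$ and sum over $i$.
\end{proof}

We say that $v$ has $\tau$ \emph{types} if $N$ is partitioned into $\tau$ parts and $v$ is invariant under permutations within each part. A \emph{symmetric} valuation has one type.

\begin{lemma}\label{lem:mimic}
Suppose that a valuation with types has a truthful, individually rational, budget-feasible mechanism with ratio $\alpha$. Then it has one with the following additional property. If $c_i>0$ and $m$ other agents of the type of $i$ have a common cost $z\le c_i$, then $x_i(\vec c)\le 1/((m+1)c_i)$.
\end{lemma}
\begin{proof}
Average the mechanism over all relabelings of the agents within types. As in Remark~\ref{rem:random}, its guarantees are preserved. Agents with the same type and cost now receive the same payment. At the profile $(z,\vec c_{-i})$, agent $i$ is paid at least $c_ix_i(\vec c)$ by Theorem~\ref{thm:myerson}. So are the $m$ other agents, and the total is at most $1$.
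\end{proof}

\begin{fact}\label{fact:leontief}
Every valuation has $\rho(v)\le n$, with equality for $v(\vec x)=\min_ix_i$.
\end{fact}
\begin{proof}
For the upper bound set $x_i=p_i=1/n$. For the lower bound apply Lemma~\ref{lem:mimic} at $\vec c=(1,0,\dots,0)$, where $\OPT(\vec c)=1$ and $x_1\le1/n$.
\end{proof}

\subsection{The Logarithmic VCG Mechanism}\label{sec:vcg}

We describe our building block for more general costs. A \emph{cost curve} is a continuous, convex, non-decreasing function $C_i:[0,1]\to[0,1]$ with $C_i(0)=0$. By convexity, every cost curve lies below the identity function $\id$. For a profile $\vec C$ of curves, write $\vec C(\vec x)=\sum_iC_i(x_i)$ and $\OPT(\vec C)=\max\{v(\vec x)\mid\vec C(\vec x)\le1\}$. Let
\[
\Phi(\vec C)=\max_{\vec y\in[0,1]^n}\ \big(\ln v(\vec y)-\vec C(\vec y)\big).
\]
The mechanism \LogVCG\ allocates a maximizer $\vec y=\vec y(\vec C)$, with ties broken lexicographically, and pays
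\[
P_i(\vec C)=C_i(y_i)+\Phi(\vec C)-\Phi(\id,\vec C_{-i}).
\]
It is not budget-feasible in general. For linear costs we write $\Phi(\vec c)$, $\vec y(\vec c)$ and $P_i(\vec c)$. When $v(\vec y)>0$, the relative loss from reducing the service of $i$ to a fraction $u\in[0,1]$ of its level is
\[
\ell_i(u;\vec y)=1-\frac{v(uy_i,\vec y_{-i})}{v(\vec y)}.
\]

\begin{lemma}\label{lem:vcg}
\LogVCG\ is truthful and individually rational for cost curves. Moreover:
\begin{enumerate}[(i),itemsep=1pt,topsep=3pt]
\item $v(\vec y)\ge\OPT(\vec C)/2$.
\item $P_i\le1$, and $P_i\le u+2\ell_i(u;\vec y)$ for every $u\in[0,1]$.
\item For linear costs, $\vec c\cdot\vec y\le1$ and $\ln\OPT(\vec c)-1\le\Phi(\vec c)\le\ln\OPT(\vec c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The utility of $i$ is $\ln v(\vec y)-\vec C(\vec y)$, evaluated with her true curve, minus $\Phi(\id,\vec C_{-i})$. A truthful bid maximizes the first quantity and she has no influence on the second. The resulting utility is non-negative since $C_i\le\id$.

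(i) Let $\vec x^*$ attain $\OPT(\vec C)$. Moving from $\vec y$ to $(1-\lambda)\vec y+\lambda\vec x^*$ raises the cost by at most $\lambda$. The optimality of $\vec y$ and the concavity of $v$ give $\ln\big(1+\lambda(\OPT(\vec C)/v(\vec y)-1)\big)\le\lambda$. Divide by $\lambda$ and let $\lambda\to0$.

(ii) Evaluating the objective of $\Phi(\id,\vec C_{-i})$ at $(uy_i,\vec y_{-i})$ gives $P_i\le u-\ln(1-\ell_i(u;\vec y))$. For $u=1$ this says $P_i\le1$, which proves the second bound when $\ell_i(u;\vec y)\ge1/2$. Otherwise we use $-\ln(1-\ell)\le2\ell$ for $\ell\in[0,1/2]$.

(iii) Comparing $\vec y$ with $\lambda\vec y$ gives $(1-\lambda)\,\vec c\cdot\vec y\le-\ln\lambda$. Letting $\lambda\to1$, we get $\vec c\cdot\vec y\le1$. Hence $\Phi(\vec c)\le\ln v(\vec y)\le\ln\OPT(\vec c)$. Evaluating the objective at $\vec x^*$ gives the lower bound.
\end{proof}

\section{A Mechanism for Arbitrary Concave Valuations}\label{sec:general}

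\subsection{Averaging over Price Hikes}

In \LogVCG, the utility of an agent is the drop in $\Phi$ that she would cause by raising her cost to $1$. These drops can add up to a large amount on a given profile. However, if the agents raise their costs one by one in random order, the sum of the drops controls the rate at which $\Phi$ falls, and $\Phi$ cannot fall far. Our mechanism therefore simulates such price hikes and averages the outcomes.

For $D\subseteq N$, let $\vec c^D$ be the profile obtained from $\vec c$ by raising the costs of the agents in $D$ to $1$. Let $D_t$ be a random set that contains each agent independently with probability $t$.

\begin{definition}
The \emph{fragility} of $v$ at rate $\delta\in[0,1]$ and the \emph{index} of $v$ are
\[
F_v(\delta)=\sup_{\vec c\in[0,1]^n}\exp\E\Big[\ln\frac{\OPT(\vec c)}{\OPT(\vec c^{D_\delta})}\Big]
\qquad\text{and}\qquad
\kappa(v)=\inf_{0<\delta\le1}\frac{F_v(\delta)}{\delta}.
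\]
\end{definition}

The function $F_v$ is non-decreasing, and it takes values in $[1,n]$ by Fact~\ref{fact:scale}.

\begin{algorithm}[ht]
\caption{\Hike}
\KwIn{A valuation $v$, a profile $\vec c$, and parameters $\delta\in(0,1]$ and $\Lambda\ge1$.}
Let $D$ be distributed as $D_t$, where $t$ is uniform on $[0,\delta]$.\;
Allocate $\vec x=\E[\vec y(\vec c^D)]/\Lambda$ and pay $p_i=\E[P_i(\vec c^D)]/\Lambda$ to each agent $i$.\;
\end{algorithm}

The mechanism outputs expectations, so it is deterministic.

\begin{theorem}\label{thm:general}
Let $v$ be any valuation, let costs be linear, and write $\rho=\rho(v)$ and $\kappa=\kappa(v)$. Then \Hike\ is truthful and individually rational, and the following hold.
\begin{enumerate}[(a),itemsep=1pt,topsep=3pt]
\item With $\delta=1$ and $\Lambda=2+\ln n$, it is budget-feasible and has ratio $2(2+\ln n)\kappa$.
\item With $\delta=n^{-1/m}$ for an integer $m\ge1$, and $\Lambda=1$, it pays at most $(2+\ln n)n^{1/m}$ in total and has ratio $8(3\rho)^m$.
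\item $\rho\le2\kappa(2+\ln\kappa)$ and $\kappa\le12\rho\exp\big(2\sqrt{\ln n\,\ln(3\rho)}\big)$.
\end{enumerate}
Hence, for any sequence of valuations with $n\to\infty$, three statements are equivalent: $\rho=n^{o(1)}$; $\kappa=n^{o(1)}$; and the mechanism in (a) has ratio $n^{o(1)}$.
\end{theorem}

We first analyze the mechanism in terms of the fragility.

\begin{lemma}\label{lem:hike}
\Hike\ is truthful and individually rational, and it pays at most $(2+\ln F_v(\delta))/(\delta\Lambda)$ in total. For every $\delta'\in(0,\delta]$, it has ratio $2\Lambda\delta F_v(\delta')/\delta'$.
\end{lemma}
\begin{proof}
Fix $D$. An agent outside $D$ faces \LogVCG. An agent $i\in D$ has her bid ignored and is paid $y_i\ge c_iy_i$. So for each $D$ we have a truthful and individually rational mechanism. Since costs are linear, both properties survive averaging and scaling.

By Lemma~\ref{lem:vcg}(iii), the payments for a fixed $D$ satisfy
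\begin{equation}\label{eq:fixedD}
\sum_iP_i(\vec c^D)\le1+\sum_{i\notin D}\big(\Phi(\vec c^D)-\Phi(\vec c^{D\cup\{i\}})\big).
\end{equation}
Let $G(t)=\E[\Phi(\vec c^{D_t})]$. This expectation is multilinear in the agents' inclusion probabilities, so
\[
-G'(t)=\sum_{i\in N}\E\big[\Phi(\vec c^{D_t\setminus\{i\}})-\Phi(\vec c^{D_t\cup\{i\}})\big].
\]
Every difference here is non-negative. Thus, for $D=D_t$, the sum on the right of \eqref{eq:fixedD} has expectation at most $-G'(t)$. Lemma~\ref{lem:vcg}(iii) also gives $G(0)-G(\delta)\le1+\ln F_v(\delta)$. Averaging over $t$, we obtain
\[
\Lambda\sum_ip_i\le1+\frac{G(0)-G(\delta)}{\delta}\le\frac{2+\ln F_v(\delta)}{\delta}.
\]

By concavity and Lemma~\ref{lem:vcg}(i), $v(\vec x)\ge\E[\OPT(\vec c^D)]/(2\Lambda)$. With probability $\delta'/\delta$ we have $t\le\delta'$. For each such $t$, Jensen's inequality gives $\E[\OPT(\vec c^{D_t})]\ge\OPT(\vec c)/F_v(\delta')$. The ratio follows.
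\end{proof}

\subsection{Fragility Limits Every Mechanism}

We now show that a fragile valuation has no good mechanism of any kind. Suppose that a random $\delta$ fraction of the agents multiply their costs by $\lambda$. Their virtual costs grow by about $\lambda/\delta$, so a truthful mechanism does no better than the optimum after this larger hike. If the mechanism has a good ratio, the larger hike cannot be much more harmful than the smaller one. We iterate this comparison until the costs reach $1$.

\begin{lemma}\label{lem:fragile}
For every integer $m\ge1$ we have $F_v(n^{-1/m})\le4(3\rho(v))^m$.
\end{lemma}
\begin{proof}
Take a truthful, individually rational, budget-feasible mechanism with ratio $\alpha$. Fix a profile $\vec c$, and let $\delta=n^{-1/m}$, $D=D_\delta$ and $a_i=\max\{c_i,1/n\}$. For $\lambda\ge2$, define a random profile $\vec b(\lambda)$ by
\[
b_i(\lambda)=\begin{cases}\min\{1,\lambda a_i\}&\text{if }i\in D,\\ a_i&\text{otherwise.}\end{cases}
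\]
The same set $D$ is used for all $\lambda$. Let $g(\lambda)=\E[\ln\OPT(\vec b(\lambda))]$. We claim that
\begin{equation}\label{eq:step}
g(\lambda)-g(\lambda/\delta)\le\ln(3\alpha)\qquad\text{for all }\lambda\ge2 .
\end{equation}

The coordinates of $\vec b(\lambda)$ are independent, so Lemma~\ref{lem:virtual} applies. We check that the virtual cost of $i$ is always at least $b_i(\lambda/\delta)/2$. If $i\notin D$, it equals $a_i=b_i(\lambda/\delta)$. If $i\in D$ and $\lambda a_i\ge1$, it is at least $1$. If $i\in D$ and $\lambda a_i<1$, it equals
\[
\lambda a_i+(\lambda-1)a_i\frac{1-\delta}{\delta}\ \ge\ \frac{(\lambda-1)a_i}{\delta}\ \ge\ \frac{\lambda a_i}{2\delta}.
\]
Let $\vec x$ be the allocation of the mechanism at $\vec b(\lambda)$, and let $Y=\vec b(\lambda/\delta)\cdot\vec x$. It follows that $\E[Y]\le2$. For every realization of $D$, Fact~\ref{fact:scale} gives
\[
\OPT(\vec b(\lambda))\le\alpha\,v(\vec x)\le\alpha(1+Y)\OPT(\vec b(\lambda/\delta)).
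\]
Taking logarithms and using $\E[\ln(1+Y)]\le\ln3$ proves \eqref{eq:step}.

Applying \eqref{eq:step} $m$ times, starting from $\lambda=2$, we get $g(2)-g(2n)\le m\ln(3\alpha)$. Since $b_i(2)\le2c_i+2/n$, an optimal allocation for $\vec c$ costs at most $4$ under $\vec b(2)$. Hence $g(2)\ge\ln(\OPT(\vec c)/4)$. At the other end, $\vec b(2n)\ge\vec c^D$ coordinatewise, so $g(2n)\le\E[\ln\OPT(\vec c^D)]$. Together these give
\[
\E\Big[\ln\frac{\OPT(\vec c)}{\OPT(\vec c^{D})}\Big]\le\ln4+m\ln(3\alpha).
\]
Take the supremum over $\vec c$ and let $\alpha\to\rho(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Part (a) follows from Lemma~\ref{lem:hike}, using $F_v\le n$ and taking the infimum over $\delta'$. Part (b) follows from Lemma~\ref{lem:hike} with $\delta'=\delta$, together with Lemma~\ref{lem:fragile}.

For (c), fix $\delta$ and put $K=F_v(\delta)/\delta$. With $\Lambda=(2+\ln F_v(\delta))/\delta$, the mechanism is budget-feasible and has ratio $2K(2+\ln K)$. Taking the infimum over $\delta$ gives the first inequality. Lemma~\ref{lem:fragile} gives $\kappa\le4(3\rho)^mn^{1/m}$ for every $m$. The choice $m=\big\lceil\sqrt{\ln n/\ln(3\rho)}\,\big\rceil$ gives the second inequality.

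For the final statement, $\rho=n^{o(1)}$ implies $\kappa=n^{o(1)}$ by (c). Then the mechanism in (a) has ratio $n^{o(1)}$, which in turn implies $\rho=n^{o(1)}$.
\end{proof}

\begin{remark}
The expectation in \Hike\ ranges over $2^n$ sets, and we do not claim that it can be computed exactly in polynomial time. Drawing a single set $D$ instead requires only $n+1$ concave maximizations. The resulting mechanism is truthful for every draw, and it meets the same payment and value bounds in expectation.
\end{remark}

\section{Tight Bounds in Terms of the Elasticity of Substitution}\label{sec:elasticity}

For a probability vector $\vec w$ and $r\le1$, let $\mu_r(\vec w;\vec z)=(\sum_jw_jz_j^r)^{1/r}$ be the weighted power mean, with $\mu_0(\vec w;\vec z)=\prod_jz_j^{w_j}$. It is concave in $\vec z$ and non-decreasing in $r$. As a function of $\vec z$, it is the CES function with elasticity $\sigma\in(0,\infty]$, where $r=1-1/\sigma$. We keep this relation between $r$ and $\sigma$ throughout, and define
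\[
h_\sigma(u)=\int_u^1t^{-1/\sigma}\,dt\qquad\text{and}\qquad Z_\sigma(n)=1+\int_1^nt^{-\sigma}\,dt ,
\]
with $h_\infty(u)=1-u$ and $Z_\infty(n)=1$. Thus $h_\sigma(u)$ equals $(1-u^r)/r$, or $-\ln u$ when $r=0$. For arguments in $(0,1]$ we have
\begin{equation}\label{eq:h}
h_\sigma(u)\ge1-u\qquad\text{and}\qquad h_\sigma\big(\mu_r(\vec w;\vec z)\big)=\sum_jw_jh_\sigma(z_j).
\end{equation}

\begin{definition}\label{def:sub}
A valuation is \emph{$\sigma$-substitutable} if for every $\vec y$ with $v(\vec y)>0$ there are \emph{shares} $w_i\ge0$ with $\sum_iw_i\le1$ such that $\ell_i(u;\vec y)\le w_ih_\sigma(u)$ for all $i\in N$ and $u\in(0,1]$.
\end{definition}

The class grows as $\sigma$ decreases. For $\sigma=\infty$ the condition is a form of the self-bounding property \cite{selfbounding}, and it extends to $u=0$ by continuity.

\begin{proposition}\label{prop:class}
Separable concave valuations, and more generally valuations that are submodular on the lattice $[0,1]^n$, are $\infty$-substitutable. Every composition of CES functions with elasticities at least $\sigma$ is $\sigma$-substitutable, even if the nests share inputs. For positive semidefinite $d\times d$ matrices $A_i$ with a nonsingular sum, $\det(\sum_ix_iA_i)^{1/d}$ is $1$-substitutable.
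\end{proposition}
\begin{proof}
For the first claim, take $w_i=\ell_i(0;\vec y)$. Submodularity gives $\sum_iw_i\le1$, and concavity gives $\ell_i(u;\vec y)\le(1-u)w_i$.

For the other claims, consider the following property of a function $f$, where $\circ$ is the coordinatewise product. Whenever $f(\vec y)>0$, there is a probability vector $\vec w$ with
\begin{equation}\label{eq:support}
f(\vec u\circ\vec y)\ge f(\vec y)\,\mu_r(\vec w;\vec u)\qquad\text{for all }\vec u\in(0,1]^n.
\end{equation}
By \eqref{eq:h}, this property implies the condition of Definition~\ref{def:sub}.

Coordinate functions have the property. Suppose that $f_1,\dots,f_d$ have it at $\vec y$, with vectors $\vec w_1,\dots,\vec w_d$. Let $f=\mu_{r'}(\vec a;f_1,\dots,f_d)$ with $r'\ge r$ and $f(\vec y)>0$. Omit the indices $g$ with $a_gf_g(\vec y)=0$, and put $W_g=a_g(f_g(\vec y)/f(\vec y))^{r'}$ and $z_g=f_g(\vec u\circ\vec y)/f_g(\vec y)$. Then $\vec W$ is a probability vector and
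\begin{equation}\label{eq:shares}
f(\vec u\circ\vec y)/f(\vec y)=\mu_{r'}(\vec W;\vec z).
\end{equation}
This is at least $\mu_r(\vec W;\vec z)\ge\mu_r(\sum_gW_g\vec w_g;\vec u)$, so $f$ has the property too.

Finally, $\det(\sum_ix_iA_i)$ is a homogeneous polynomial of degree $d$. Its coefficients are non-negative by the Cauchy--Binet formula, and its $d$-th root is concave by Minkowski's determinant inequality. Weight each monomial by its share of the value at $\vec y$. The weighted AM--GM inequality then gives \eqref{eq:support} with $r=0$, where $d\,w_i$ is the average exponent of $x_i$.
\end{proof}

\subsection{The Mechanism}

For $\sigma$-substitutable valuations we can bound the payments of \LogVCG\ on every profile. No averaging is needed, and it is enough to scale the mechanism down.

\begin{algorithm}[ht]
\caption{\Scale}
\KwIn{A valuation $v$, a profile $\vec C$ of cost curves, and a parameter $\Lambda\ge1$.}
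Set $\tilde C_i(y)=\Lambda\,C_i(y/\Lambda)$ for each $i\in N$.\;
Allocate $\vec x=\vec y(\tilde{\vec C})/\Lambda$ and pay $p_i=P_i(\tilde{\vec C})/\Lambda$ to each agent $i$.\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let the agents have private convex cost curves, as in Section~\ref{sec:vcg}. \Scale\ is truthful and individually rational, and it solves $n+1$ concave programs.
\begin{enumerate}[(a),itemsep=1pt,topsep=3pt]
\item If $v$ is $\sigma$-substitutable, then with $\Lambda=2Z_\sigma(n)$ it is budget-feasible and has ratio $4Z_\sigma(n)$.
\item If $v=\mu_r(\vec a;f_1,\dots,f_d)$ for $\infty$-substitutable valuations $f_1,\dots,f_d$, then with $\Lambda=6Z_\sigma(d)$ it is budget-feasible and has ratio $12Z_\sigma(d)$.
\end{enumerate}
Both statements remain true if the mechanism and the benchmark are restricted to a compact, convex, downward-closed set of allocations, such as a polymatroid.
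\end{theorem}

For example, part (b) gives ratio $12(1+\ln d)$ for the Nash welfare of $d$ groups with separable concave utilities, whatever the number of agents.

We prove two lemmata that bound the payments. For $w\in[0,1]$, let
\[
\psi(w)=\int_0^1\min\{1,wt^{-1/\sigma}\}\,dt .
\]
This function is concave and non-decreasing. For finite $\sigma$ and $w>0$, we can split the integral at $w^\sigma$, or compute the same area along the other axis. This gives
\begin{equation}\label{eq:psi}
\psi(w)=w^\sigma+w\,h_\sigma(w^\sigma)=\int_0^1\min\{1,(w/z)^\sigma\}\,dz .
\end{equation}
The last expression shows that $d\,\psi(1/d)=Z_\sigma(d)$. The same holds for $\sigma=\infty$, where $\psi(w)=w$. By concavity, for every $d\ge1$,
\begin{equation}\label{eq:jensen}
\sum_{j=1}^d\psi(w_j)\le Z_\sigma(d)\qquad\text{whenever }\sum_{j=1}^dw_j\le1 .
\end{equation}

\begin{lemma}\label{lem:payn}
If $v$ is $\sigma$-substitutable, then \LogVCG\ pays at most $2Z_\sigma(n)$ in total.
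\end{lemma}
\begin{proof}
Let $w_i$ be the shares at the allocation $\vec y$. Apply Lemma~\ref{lem:vcg}(ii) with $u=w_i^\sigma$, or with $u\to0$ if $w_i=0$ or $\sigma=\infty$. In each case $P_i\le2\psi(w_i)$, by \eqref{eq:psi} in the first. Now use \eqref{eq:jensen}.
\end{proof}

\begin{lemma}\label{lem:payd}
If $v$ is as in Theorem~\ref{thm:upper}(b), then \LogVCG\ pays at most $6Z_\sigma(d)$ in total.
\end{lemma}
\begin{proof}
Let $\vec y$ be the allocation and define $\vec W$ as in \eqref{eq:shares}, with $r'=r$. Let $w_{gi}$ be the share of agent $i$ in $f_g$ at $\vec y$. If $\sigma=\infty$, the numbers $\sum_gW_gw_{gi}$ are shares for $v$, and Lemma~\ref{lem:payn} applies. So assume that $\sigma$ is finite.

Say that $i$ \emph{dominates} $g$ if $w_{gi}>1/2$. Each $g$ is dominated by at most one agent. Let $u_i$ be the largest $W_g^\sigma$ over the indices $g$ that $i$ dominates, or $0$ if there are none. Then $\sum_iu_i\le\sum_gW_g^\sigma$. Replacing $y_i$ by $u_iy_i$ leaves at least a fraction $1-w_{gi}(1-u_i)$ of $f_g(\vec y)$. This fraction is at least
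\[
z_{gi}=\begin{cases}W_g^\sigma&\text{if $i$ dominates $g$,}\\ 1-w_{gi}&\text{otherwise.}\end{cases}
\]

The function $H(a)=1-h_\sigma^{-1}(a)$ is increasing and concave with $H(0)=0$, so it is subadditive. By \eqref{eq:h}, it also satisfies $H(a)\le a$. Put $R_g(z)=H(W_gh_\sigma(z))$. From \eqref{eq:shares} and \eqref{eq:h},
\[
\ell_i(u_i;\vec y)\le H\Big(\sum_gW_gh_\sigma(z_{gi})\Big)\le\sum_gR_g(z_{gi}).
\]
Now $1-R_g(z)$ is the power mean of $z$ and $1$ with weights $W_g$ and $1-W_g$. So $R_g$ is convex and non-increasing, $R_g(1)=0$, and $R_g(z)\le\min\{1-z,\,W_gh_\sigma(z)\}$.

We next note that $R_g(1/2)\le\psi(W_g)$. If $W_g^\sigma\le1/2$, then $R_g(1/2)\le R_g(W_g^\sigma)\le W_gh_\sigma(W_g^\sigma)$. Otherwise $R_g(1/2)\le1/2<W_g^\sigma$. Both bounds are at most $\psi(W_g)$ by \eqref{eq:psi}.

By convexity, an agent who does not dominate $g$ has $R_g(z_{gi})\le2w_{gi}R_g(1/2)$. Together, such agents contribute at most $2\psi(W_g)$. Therefore
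\[
\sum_i\big(u_i+\ell_i(u_i;\vec y)\big)\le\sum_g\big(W_g^\sigma+W_gh_\sigma(W_g^\sigma)+2\psi(W_g)\big)=3\sum_g\psi(W_g)\le3Z_\sigma(d).
\]
Lemma~\ref{lem:vcg}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By convexity $\tilde C_i\le C_i$, so $\tilde C_i$ is a cost curve and $\OPT(\tilde{\vec C})\ge\OPT(\vec C)$. The utility of agent $i$ is $(P_i-\tilde C_i(y_i))/\Lambda$, where $\tilde C_i$ comes from her true curve. Truthfulness and individual rationality are therefore inherited from \LogVCG. Budget-feasibility follows from Lemmata~\ref{lem:payn} and~\ref{lem:payd}. Fact~\ref{fact:scale} and Lemma~\ref{lem:vcg}(i) give $v(\vec x)\ge\OPT(\vec C)/(2\Lambda)$.

Given a constraint set, take the maximum in $\Phi$ over that set. (If $v$ vanishes on the set, there is nothing to prove.) The allocation $\vec y/\Lambda$ lies in the set. So does every point with which we compared $\vec y$, since each is either below $\vec y$ or a convex combination of $\vec y$ and $\vec x^*$.
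\end{proof}

\subsection{Matching Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $v$ be the CES function on $n$ agents with equal weights and finite elasticity $\sigma$, and let costs be linear.
\begin{enumerate}[(a),itemsep=1pt,topsep=3pt]
\item If $\sigma<1$, then $\rho(v)\ge2^{-\sigma/(1-\sigma)}\,(n-m+1)/m$, where $m=\lceil n^\sigma\rceil$.
\item If $\sigma\ge1$, then $\rho(v)\ge J/64$, where $J=\big\lfloor\min\{\log_2n,\frac{\sigma}{\sigma-1}\}\big\rfloor$ and $\frac{\sigma}{\sigma-1}=\infty$ for $\sigma=1$.
\end{enumerate}
Hence $\rho(v)=\Theta(Z_\sigma(n))$. The implied constants are absolute for $\sigma\ge1$ and depend only on $\sigma$ for $\sigma<1$.
\end{theorem}

The two regimes need different instances. For $\sigma<1$, a few expensive agents form a bottleneck. For $\sigma\ge1$, we spread the costs over many scales.

\begin{proof}
(a) Let $s=-r=(1-\sigma)/\sigma$, so that $v(\vec x)=(\frac1n\sum_ix_i^{-s})^{-1/s}$. Give cost $1$ to $m$ agents and cost $0$ to the rest. By Lemma~\ref{lem:mimic}, we may assume that each expensive agent supplies at most $1/(n-m+1)$. The value obtained is then at most $(n/m)^{1/s}/(n-m+1)$. The benchmark can buy $1/m$ from each expensive agent and everything from the others. Since $m^{1+s}\ge n$,
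\[
\OPT(\vec c)\ge\Big(\frac{n-m+m^{1+s}}{n}\Big)^{-1/s}\ge\Big(\frac{2m^{1+s}}{n}\Big)^{-1/s}=2^{-1/s}\,\frac{(n/m)^{1/s}}{m}.
\]
Dividing the two bounds proves (a).

(b) Since $\rho(v)\ge1$, we may assume $J\ge3$. Then $0\le r\le1/J\le1/3$. Draw $l_1,\dots,l_n$ independently and uniformly from $\{1,\dots,J\}$, and set $c_i=2^{l_i}/n\le1$. The virtual cost of $i$ is $a_ic_i$, where $a_i=(l_i+1)/2$. Take a truthful, individually rational, budget-feasible mechanism with ratio $\alpha$, and put $\xi_i=nc_ix_i(\vec c)$. For an independent, uniformly random agent $I$, Lemma~\ref{lem:virtual} says that $\E[a_I\xi_I]\le1$.

The allocation $x_i^\circ=1/(nc_i)$ lies in $[0,1]^n$ and costs exactly $1$. We have $v(\vec x)/v(\vec x^\circ)=\mu_r(\vec w;\boldsymbol\xi)$, where $w_i$ is proportional to $(x_i^\circ)^r$. These weights differ by a factor of at most $2^{Jr}\le2$, so $w_i\le2/n$. On every profile, therefore,
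\[
\alpha^{-1/3}\le\mu_r(\vec w;\boldsymbol\xi)^{1/3}\le\mu_{1/3}(\vec w;\boldsymbol\xi)^{1/3}\le\frac2n\sum_i\xi_i^{1/3}.
\]
Also, $\E[a_I^{-1/2}]=\frac{\sqrt2}{J}\sum_{l=1}^J(l+1)^{-1/2}\le\sqrt{8/J}$. Taking expectations and using H\"older's inequality,
\[
\alpha^{-1/3}\le2\,\E[a_I\xi_I]^{1/3}\,\E[a_I^{-1/2}]^{2/3}\le2\,(8/J)^{1/3}.
\]
Thus $\alpha\ge J/64$.

For the last statement, $Z_\sigma(n)\le n^{1-\sigma}/(1-\sigma)$ when $\sigma<1$, and $Z_\sigma(n)\le\min\{1+\ln n,\frac{\sigma}{\sigma-1}\}$ when $\sigma\ge1$. The matching upper bound is Theorem~\ref{thm:upper}(a).
\end{proof}

\section{One Mechanism for All Symmetric Valuations}\label{sec:symmetric}

We return to linear costs. Lemma~\ref{lem:mimic} limits the amount that can be bought from an agent, and the limit depends only on the bids and the types. We show that a single mechanism comes close to this limit for all agents at once.

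Let $L=\lceil\log_2n\rceil+1$ and $\mathcal G=\{1,\frac12,\dots,2^{-(L-1)}\}$. For $\vec c\in\mathcal G^n$, the \emph{rank} $n_i(\vec c)$ is the number of agents of the type of $i$ with cost at most $c_i$, including $i$. Define the \emph{quota} of $i$ and the worst-case loss from the quotas by
\[
q_i(\vec c)=\min\Big\{1,\frac1{c_i\,n_i(\vec c)}\Big\}\qquad\text{and}\qquad\Gamma(v)=\max_{\vec c\in\mathcal G^n}\frac{\OPT(\vec c)}{v(\vec q(\vec c))}.
\]

\begin{algorithm}[ht]
\caption{\Rank}
\KwIn{A profile $\vec c$ and a partition of $N$ into $\tau$ types.}
Round each $c_i$ up to the nearest point $\hat c_i$ of $\mathcal G$.\;
Allocate $\vec x=\vec q(\hat{\vec c})/(\tau L)$ and pay according to \eqref{eq:payment}.\;
\end{algorithm}

\begin{theorem}\label{thm:symmetric}
For linear costs, \Rank\ is truthful, individually rational and budget-feasible, and it runs in polynomial time. For every valuation $v$ with the given $\tau$ types, it has ratio $3\tau L\,\Gamma(v)$, while $\rho(v)\ge\Gamma(v)/L$. In particular, it has ratio $3\tau L^2\rho(v)$.
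\end{theorem}
\begin{proof}
Raising a bid can only increase the agent's rounded cost and her rank, so Theorem~\ref{thm:myerson} applies. Her allocation is a step function of her bid with at most $L$ pieces, so the payments are computable in polynomial time. They satisfy
\[
p_i(\vec c)\le\sum_{z\in\mathcal G,\ z\ge\hat c_i}z\,x_i(z,\vec c_{-i}).
\]
Fix a type and a point $z\in\mathcal G$, and let $m$ be the number of agents of this type with $\hat c_i\le z$. Each of them would have rank exactly $m$ if she alone changed her bid to $z$. Her term for $z$ is thus at most $1/(\tau Lm)$. Summing over these $m$ agents, the $L$ points and the $\tau$ types gives at most $1$.

Since $\hat c_i\le2c_i+1/n$, Fact~\ref{fact:scale} gives $\OPT(\hat{\vec c})\ge\OPT(\vec c)/3$. Hence
\[
v(\vec x)\ge\frac{v(\vec q(\hat{\vec c}))}{\tau L}\ge\frac{\OPT(\vec c)}{3\tau L\,\Gamma(v)}.
\]

For the lower bound, take a mechanism as in Lemma~\ref{lem:mimic} and a profile $\vec c\in\mathcal G^n$. Consider the $n_i(\vec c)-1$ other agents counted in the rank of $i$. Some $m\ge(n_i(\vec c)-1)/L$ of them have a common cost, and then $m+1\ge n_i(\vec c)/L$. Together with $x_i\le1$, the lemma gives $x_i(\vec c)\le Lq_i(\vec c)$ for every $i$. By Fact~\ref{fact:scale}, $v(\vec x(\vec c))\le L\,v(\vec q(\vec c))$. So the ratio of the mechanism is at least $\Gamma(v)/L$.
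\end{proof}

We give two applications. The first concerns a common relaxation of the max-min objective. The second shows that, for constant $\rho$, the bound on $\kappa$ in Theorem~\ref{thm:general}(c) is tight up to the constant in the exponent.

\begin{proposition}\label{prop:examples}
\begin{enumerate}[(a),itemsep=1pt,topsep=3pt]
\item Let $v(\vec x)$ be the sum of the $k$ smallest coordinates of $\vec x$, where $1\le k\le n/2$. Then $\rho(v)=\Omega(n/\sqrt k)$ and $\rho(v)=O(n\log n/\sqrt k)$.
\item There is a sequence of symmetric valuations with $\rho(v)=O(1)$ and $\kappa(v)=e^{\Omega(\sqrt{\ln n})}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $\vec c\in\mathcal G^n$ and an optimal allocation $\vec x^*$. Let $A$ be a set of $k$ agents with the smallest quotas. We use the bounds $q_i\ge1/n$ and $1/q_i\le1+nc_i$.

(a) Let $Q=v(\vec q)=\sum_{i\in A}q_i\ge k/n$. By the Cauchy--Schwarz inequality,
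\[
\OPT(\vec c)^2\le\Big(\sum_{i\in A}x_i^*\Big)^2\le Q\sum_{i\in A}(x_i^*)^2(1+nc_i)\le2nQ .
\]
So $\Gamma(v)\le n\sqrt{2/k}$, and Theorem~\ref{thm:symmetric} gives the upper bound. For the lower bound, let $j=\lfloor\sqrt k\rfloor$. Give cost $1/j$ to $j$ agents, cost $1$ to $k-j$ agents, and cost $0$ to the rest. The optimum is at least $j$. A mechanism as in Lemma~\ref{lem:mimic} buys at most $2(j^2+k)/n\le4k/n$ in total from the first $k$ agents.

(b) Let $n$ be large, $\gamma=1/\sqrt{\ln n}$ and $k=\lceil ne^{-1/\gamma}\rceil$. Let $f(\vec x)$ be the geometric mean of the $k$ smallest coordinates. It is a minimum of concave functions, so $f$ and $v=f^\gamma$ are valuations. The AM--GM inequality gives
\[
\frac{f(\vec x^*)}{f(\vec q)}\le\frac1k\sum_{i\in A}x_i^*(1+nc_i)\le\frac{2n}{k}.
\]
Thus \Rank\ has ratio $6Ln/k$ for $f$, and hence ratio $(6Ln/k)^\gamma=O(1)$ for $v$.

If $\delta\le2k/n$, then $F_v(\delta)/\delta\ge n/(2k)$. Otherwise $|D_\delta|\ge k$ with probability at least $1/2$. In that event $\OPT(\vec 0^{D_\delta})\le k^{-\gamma}$, whereas $\OPT(\vec 0)=1$. Hence $F_v(\delta)\ge k^{\gamma/2}$. Both bounds are $e^{\Omega(\sqrt{\ln n})}$.
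\end{proof}

\begin{remark}[Multiple levels of service]
Suppose that allocations must be multiples of $1/k$, as in the $k$-level model of \cite{source}, and that costs are linear. If $k\ge2n$, all our budget-feasible mechanisms carry over at the loss of a factor $4$. Round $(x_i+1/n)/2$ down to a multiple of $1/k$ and pay according to \eqref{eq:payment}. The new rule is monotone, pays at most $1$ in total, and allocates at least $x_i/4$. Some condition on $k$ is necessary. For $v(\vec x)=\min_ix_i$, a deterministic mechanism with a finite ratio must always buy a level from every agent. It then pays at least $n/k$, which exceeds the budget when $k<n$.
\end{remark}

\section{Conclusion and Future Work}

When agents are divisible and affordable, complementary services can be procured truthfully within a budget. The loss is governed by the elasticity of substitution, it is determined up to polylogarithmic factors for each symmetric valuation, and it is subpolynomial exactly when the optimum withstands random price hikes.

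The main open question is whether an efficient mechanism can come within a polylogarithmic factor of $\rho(v)$ for every concave valuation. By Proposition~\ref{prop:examples}(b), its analysis would need a finer quantity than $\kappa$. Maximum flow valuations are a natural first case. It would also be interesting to extend Theorem~\ref{thm:general} to private cost curves, and to find out how many levels of service are needed to attain the ratio $O(Z_\sigma(n))$.

\end{document}
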